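# Witnessing Subsystems for Randomly Perturbed Probabilistic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witnessing subsystem certifies a lower bound on a reachability probability by a part of the system that attains the bound on its own. Finding a smallest one is NP-hard even for Markov chains of directed path-partition width six. Jantsch, Piribauer and Baier, who proved this, also gave an algorithm that enumerates partial subsystems along a directed tree partition and discards dominated ones. This paper asks how many partial subsystems survive when every transition probability is lowered independently by a small random fraction, possibly of inverse polynomial size. For Markov chains, and for maximal reachability in Markov decision processes (MDPs), the expected number of survivors is polynomial for every fixed number of interface states. The algorithm therefore runs in expected polynomial time on partitions of bounded width and bounded branching. In contrast, *strong* domination, which it uses for minimal reachability, keeps exponentially many partial subsystems on a family of Markov chains of width four, however the probabilities are lowered by factors of at most two. Finally, for maximal reachability in perturbed MDPs of bounded undirected tree width, a new algorithm computes exact minimal witnesses for all thresholds in expected polynomial time. The upper bounds rest on an isolation lemma for sums of path probabilities.

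## 1 Introduction

A model checker that reports a high probability of reaching an error state should also be able to say why. A *witnessing subsystem* does so by exhibiting a set of states within which the reachability probability already meets the threshold [7, 18]. Small witnesses are the useful ones, but deciding whether there is one with at most $k$ states is NP-complete [7]. Jantsch, Piribauer and Baier [8] showed that this remains true for Markov chains of directed path-partition width six, and hence for bounded tree width.

The same paper gives an exact algorithm. It moves up a directed tree partition and retains, at each block, only the partial subsystems that are not *dominated*. Its running time is governed by the number of survivors, for which only an exponential bound is given. The hardness proof, however, tunes transition probabilities to exponential precision, whereas the probabilities in a model are seldom known to more than a few digits. This suggests a question that, to our knowledge, has not been considered: *how many partial subsystems survive domination when the probabilities are slightly noisy?*

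Questions of this kind belong to *smoothed analysis* [17]. For perturbed linear objectives over binary solutions, the expected number of Pareto optima is polynomial when the number of objectives is fixed [2, 12, 15]. Pseudo-polynomial algorithms can also be turned into exact smoothed polynomial ones [3, 15]. The latter results use the fact that the best solution is likely to beat the others by an inverse polynomial *winner gap*, a form of the isolation lemma [13]. The closest result to ours is due to Brunsch and Röglin [5]. It covers polynomial objectives whose monomials have independently perturbed coefficients, and its bound is polynomial in the number of monomials. For MDPs and games, smoothed analysis has been applied to policy iteration [6, 10]. Convex hulls of matrix products have been studied without perturbation by Wu and He [20].

These results do not apply to witnesses, for two reasons. First, the value of a subsystem has one monomial for each path. There may be infinitely many paths, and their probabilities are dependent. Second, there need not be an inverse polynomial winner gap, since the two best subsystems may differ only in states that are reached with exponentially small probability. Our approach is to measure the gap between two subsystems relative to the probability of the paths on which they differ.

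**Contributions.** Throughout, the positive transition probabilities are perturbed independently, and the system stays sub-stochastic (Section 3).

- We prove an isolation lemma for sums of path probabilities. It bounds all constant moments of the number of nearly optimal subsystems, in the relative sense above (Section 4).
- For Markov chains and for maximal reachability in MDPs, we show that the expected number of undominated points is polynomial for a fixed number of interface states, whatever the underlying graph. Hence the algorithm of [8] takes expected polynomial time on partitions of bounded width and branching (Section 5.1).
- We show that strong domination, which is Pareto domination, keeps exponentially many partial subsystems on chains of width four under all perturbations in a constant range. So the Pareto bounds known for linear objectives fail here, and convex domination is exponentially stronger (Section 5.2).
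- For maximal reachability in perturbed MDPs of bounded tree width, we give an exact algorithm with expected polynomial running time. The threshold may be chosen after the perturbation. The algorithm works on ordinary tree decompositions, a direction proposed in [8] (Section 6).

## 2 Preliminaries

**Probabilistic systems.** An MDP $\mathcal M=(S,\mathrm{Act},P,\iota)$ has a finite set of states $S$, a nonempty finite set of actions $\mathrm{Act}(s)$ for each state, rational probabilities $P(s,\alpha,t)$ and a rational initial distribution $\iota$. As in [8], all distributions may be sub-stochastic. A Markov chain (DTMC) is an MDP with one action per state.

A *transition* is a triple $e=(s,\alpha,t)$ with $P_e:=P(s,\alpha,t)>0$. We write $E$ for the set of transitions and assume $m:=|E|\ge1$. The states in $\mathrm{Goal}\subseteq S$ have no outgoing transitions, and we assume that none of them is initial. The *tree width* of $\mathcal M$ is that of its underlying undirected graph.

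**Witnessing subsystems.** For $T\subseteq S$, the subsystem $\mathcal M_T$ is obtained by deleting the states outside $T$. It is a *witness* for the threshold $\lambda$ if $\mathbf{Pr}^{\max}_{\mathcal M_T}(\lozenge\mathrm{Goal})\ge\lambda$. It is *minimal* if $|T|$ is smallest among all witnesses. We use the standard fact that one memoryless deterministic scheduler maximizes the reachability probability from all states at once [1].

**Domination.** The following notions are from [8]. Let $I\subseteq S$. The *point* $\mathrm{val}_I(T)\in[0,1]^I$ of $T$ lists the maximal probabilities of reaching Goal in $\mathcal M_T$ from the states of $I$, with value $0$ for states outside $T$.

For a family $\mathcal S$ of subsets of $S$, let $K_k^I(\mathcal S)$ be the set of nonnegative vectors that lie below a convex combination of points of members of size at most $k$. This polytope is the convex hull of those points and their *projections*, which are obtained by setting some coordinates to zero. We write $K_k^I$ if $\mathcal S$ consists of all subsets of $S$.

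The family $\mathcal S$ *dominates* $T$ if $\mathrm{val}_I(T)\in K^I_{|T|}(\mathcal S)$. It *strongly dominates* $T$ if a single $T'\in\mathcal S$ satisfies $|T'|\le|T|$ and $\mathrm{val}_I(T')\ge\mathrm{val}_I(T)$.

**The domination algorithm.** A *directed tree partition* divides $S$ into blocks that form a rooted tree, such that every transition between different blocks leads from a parent to a child. Its *width* is the largest size of a block. If the tree is a path, it is a *directed path partition*. The initial states lie in the root, and each block is contained in Goal or disjoint from it. The *interface* $\mathrm{inc}(B)$ of a block $B$ consists of its states that are initial or have a predecessor in the parent block.

The *domination algorithm* [8, Algorithm 2] computes a list $L(B)$ for each block, starting at the leaves. The *candidates* for $B$ are the unions of a subset of $B$ with one member of the list of each child. With $I=\mathrm{inc}(B)$, a candidate of size $k$ is kept only if its point is a vertex of $K_k^I(\text{candidates})$. Among candidates with the same point, we keep one of smallest size. A minimal witness is read off the list of the root. We omit the optional filters of [8].

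For minimal reachability probabilities, the algorithm instead discards only candidates that are strongly dominated by one that it keeps. We need this variant only on DTMCs, where minimal and maximal probabilities coincide.

The next lemma is implicit in [8].

**Lemma 1.** *Let $B$ be a block and $I=\mathrm{inc}(B)$. Then $K_k^I(\text{candidates})=K_k^I(L(B))=K_k^I$ for all $k$. If the variant with strong domination is run on a DTMC, then $L(B)$ strongly dominates every $T\subseteq S$.*

*Proof.* Pruning preserves the polytopes [8, Section 5.1], so it suffices to consider the candidates. We use induction from the leaves. Let $\theta\ge0$ and $T\subseteq S$. We may assume that $T$ lies in the subtree of $B$, as other states do not affect its point.

Let $T'$ be the part of $T$ in the subtree of a child $B'$. With the rest of $T$ fixed, $\theta\cdot\mathrm{val}_I(T)$ is a function of $\mathrm{val}_{\mathrm{inc}(B')}(T')$. This function is a maximum, over memoryless schedulers on $B$, of affine functions with nonnegative coefficients. It is therefore convex and monotone. By induction, $T'$ can be replaced by a member of $L(B')$ of no greater size without decreasing $\theta\cdot\mathrm{val}_I(T)$. Doing so for every child yields a candidate.

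Polytopes that are downward closed in the nonnegative orthant are determined by their maxima in the directions $\theta\ge0$. This proves the first claim. The second follows in the same way from monotonicity alone. ∎

## 3 Smooth probabilistic systems

In a *random MDP*, the states, actions, goal states, initial distribution and transition set $E$ are fixed. The probabilities $P_e$ for $e\in E$ are independent positive random variables with finitely many rational values. Every outcome must be a sub-stochastic MDP.

We write $N\ge2$ for a bound on the encoding length of all outcomes. In particular, $|S|,m\le N$, and every positive probability is at least $2^{-N}$.

**Definition 2 (Smooth MDP).** Let $0<\eta\le1$. A random MDP is *$(\eta,q)$-smooth* if, for every $e\in E$ and every interval of length $\eta$, the probability that $\ln P_e$ lies in that interval is at most $q$.

Our upper bounds assume $q\le N^{-c}$ for a constant $c$, and they are polynomial in $N$ and $1/\eta$.

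For the main example, take any MDP, a number $\delta\le1/2$ that is the reciprocal of an integer, and a positive integer $G$. Multiply each $P_e$ by $1-\delta j_e/G$, where the $j_e$ are independent and uniform in $\{0,\dots,G-1\}$. The possible values of $\ln P_e$ are at least $\delta/G$ apart, so the result is $(\delta/(2G),\,1/G)$-smooth.

The encoding length grows by a factor $O(\log(G/\delta))$. Hence, for any constant $c$, some $G$ that is polynomial in the original size and $1/\delta$ achieves $q\le N^{-c}$. All our upper bounds are then polynomial in the original size and $1/\delta$. Logarithmically many random bits per transition suffice, and running times refer to ordinary Turing machines.

## 4 An isolation lemma for sums of path probabilities

In this section we fix an $(\eta,q)$-smooth MDP and a size bound $k$. We also fix a non-random vector $\theta\in[0,1]^S$ that vanishes on Goal and whose entries sum to at most one. Put
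$$\tau=\eta/3,\qquad \varepsilon=1/\lceil 6m/\eta\rceil,\qquad\text{so that}\quad 2m\varepsilon\le\tau .$$

### 4.1 Selections and influence

It is convenient to describe a subsystem together with its scheduler. A set $U\subseteq E$ is a *selection* if any two of its transitions that leave the same state use the same action. Let $\mathcal F_k$ be the family of selections whose transitions are incident to at most $k$ states in total. This family is not random and is closed under subsets.

A *goal path* is a finite sequence of consecutive transitions from a state $s$ with $\theta(s)>0$ to Goal. Its *weight* is $\theta(s)$ times the product of its transition probabilities. Let $\Pi(U)$ be the set of goal paths that use only transitions of $U$, and let $F(U)$ be their total weight. For a selection we have $F(U)\le1$.

For every $T\subseteq S$, an optimal memoryless scheduler of $\mathcal M_T$ gives a selection inside $T$ that has the same reachability probabilities from all non-goal states. Conversely, a selection achieves no more than the subsystem formed by its incident states. So maximizing $F$ over $\mathcal F_k$ amounts to finding the best subsystem with at most $k$ states for the initial distribution $\theta$.

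Let $\Delta(U,W)$ be the weight of $\Pi(U)\setminus\Pi(W)$. Then
$$F(U)-F(W)=\Delta(U,W)-\Delta(W,U). \tag{1}$$

The *influence* $\mathrm{infl}_e(U)=F(U)-F(U\setminus\{e\})$ is the weight of the paths in $\Pi(U)$ that contain $e$. Every path in $\Pi(U)\setminus\Pi(W)$ contains a transition of $U\setminus W$. Therefore:
$$\text{if }\Delta(U,W)>0,\text{ then some }e\in U\setminus W\text{ has }\ \mathrm{infl}_e(U)\ge\Delta(U,W)/m. \tag{2}$$

If a path in $\Pi(U)$ contains $e$, then so does one with fewer than $2|S|$ transitions. Hence every positive influence is at least $2^{-\Lambda}$, where
$$\Lambda=2N^2+\big\lceil\log_2(1/\theta_{\min})\big\rceil \tag{3}$$
and $\theta_{\min}$ is the least positive entry of $\theta$.

### 4.2 Contested transitions

For $Y\subseteq E$, let
$$V(Y)=\max\{F(U)\mid U\in\mathcal F_k,\ U\cap Y=\varnothing\}.$$
Informally, a transition is contested if a nearly optimal selection relies on it, yet forbidding it costs little. Both losses are measured against its influence.

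**Definition 3.** Let $e\notin Y$. The pair $(Y,e)$ is *contested* if there is $U\in\mathcal F_k$ with $U\cap Y=\varnothing$ and $i:=\mathrm{infl}_e(U)>0$ such that
$$V(Y)-F(U)\le\tau i\qquad\text{and}\qquad V(Y)-V(Y\cup\{e\})\le\tau i .$$
A sequence $(e_1,\dots,e_r)$ of distinct transitions is *contested* if $(\{e_1,\dots,e_{j-1}\},e_j)$ is contested for every $j$. Let $Z$ be the number of contested sequences, including the empty one.

For a linear objective, the analogous event confines the random coefficient to one short interval. Here the influence can jump between scales as $P_e$ varies, so several intervals are needed. There are only few of them, because the cost of forbidding $e$ triples from each to the next.

**Lemma 4.** *Fix all transition probabilities other than $P_e$. Then $(Y,e)$ is contested with probability at most $(\Lambda+1)q$.*

*Proof.* Let $h(\xi)\ge0$ be the value of $V(Y)-V(Y\cup\{e\})$ when $\ln P_e=\xi$. The term $V(Y\cup\{e\})$ does not depend on $\xi$.

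Call a possible value of $\ln P_e$ *bad* if it makes $(Y,e)$ contested. Let $\xi_0$ be the least bad value. Let $\xi_{j+1}$ be the least bad value greater than $\xi_j+\eta$, as long as there is one. This gives $\xi_0<\dots<\xi_r$, and the intervals $[\xi_j,\xi_j+\eta]$ cover all bad values. It suffices to show $r\le\Lambda$.

Let $j<r$, and take $U$ and $i$ from Definition 3 at $\xi_j$. Passing from $\xi_j$ to $\xi_{j+1}$ multiplies the weight of every path containing $e$ by at least $\exp(\eta)\ge1+3\tau$. Other weights are unchanged. So $F(U)$ grows by at least $3\tau i$. At $\xi_j$ it was within $\tau i$ of $V(Y)$. Therefore
$$h(\xi_{j+1})\ \ge\ h(\xi_j)+2\tau i .$$

Since $\tau i\ge h(\xi_j)$ and $i\ge2^{-\Lambda}$, we get $h(\xi_{j+1})\ge3h(\xi_j)$ and $h(\xi_1)\ge2\tau\,2^{-\Lambda}$. On the other hand, $h(\xi_r)\le\tau$, because $\xi_r$ is bad and influences are at most one. For $r\ge1$ this gives $3^{r-1}\le2^{\Lambda-1}$, and hence $r\le\Lambda$. ∎

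Definition 3 only ever *forbids* transitions. This matters because a forbidden transition has no effect on later comparisons. An enforced transition would keep affecting them, through its products with other probabilities.

**Lemma 5 (Isolation lemma).** *Let $p\ge1$ be an integer. If*
$$q\le\frac{1}{2(\Lambda+1)(m+1)^{p+1}},$$
*then $\mathbb E[Z^p]\le2$.*

*Proof.* Fix a sequence $(e_1,\dots,e_r)$, and let $C_j$ be the event that $(\{e_1,\dots,e_{j-1}\},e_j)$ is contested. This event does not depend on $P_{e_1},\dots,P_{e_{j-1}}$. Thus $C_{j+1},\dots,C_r$ are determined by the probabilities other than $P_{e_j}$. Conditioning on those probabilities, Lemma 4 gives
$$\Pr(C_j\cap\dots\cap C_r)\le(\Lambda+1)q\cdot\Pr(C_{j+1}\cap\dots\cap C_r).$$
So the sequence is contested with probability at most $((\Lambda+1)q)^r$.

Let $R$ be the greatest length of a contested sequence. Then $\Pr(R=r)\le(m(\Lambda+1)q)^r$, and $Z\le\sum_{j\le R}m^j\le(m+1)^R$. Hence
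$$\mathbb E[Z^p]\le\sum_{r\ge0}\big((m+1)^p\,m(\Lambda+1)q\big)^r\le\sum_{r\ge0}2^{-r}=2. \qquad ∎$$

### 4.3 Competitive selections

The following notion of near-optimality is in the spirit of the certified solutions of [11].

**Definition 6.** A selection $U\in\mathcal F_k$ is *competitive* if $F(W)-F(U)\le\varepsilon\,\Delta(W,U)$ for all $W\in\mathcal F_k$.

**Lemma 7.** *As $U$ ranges over the competitive selections, $\Pi(U)$ takes at most $Z$ different values.*

*Proof.* For each $Y$, fix a selection $W_Y$ that attains $V(Y)$. Let $U$ be competitive. Starting with $Y=\varnothing$, we enlarge $Y$ while keeping it disjoint from $U$.

Suppose that $\Delta(W_Y,U)>0$. By (2), there is $e\in W_Y\setminus U$ with $i:=\mathrm{infl}_e(W_Y)\ge\Delta(W_Y,U)/m$. As $U$ avoids $Y\cup\{e\}$, we have
$$V(Y\cup\{e\})\ \ge\ F(U)\ \ge\ V(Y)-\varepsilon\,\Delta(W_Y,U)\ \ge\ V(Y)-\tau i .$$
So $W_Y$ shows that $(Y,e)$ is contested. Add $e$ to $Y$ and repeat.

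After at most $m$ steps we have $\Delta(W_Y,U)=0$, that is, $\Pi(W_Y)\subseteq\Pi(U)$. Since $F(U)\le V(Y)=F(W_Y)$ and all paths have positive weight, $\Pi(U)=\Pi(W_Y)$. The contested sequence that we built therefore determines $\Pi(U)$. ∎

## 5 The number of undominated partial subsystems

### 5.1 The domination relation

A vertex of $K_k^I$ comes from a subsystem that is optimal for some initial distribution on $I$. This distribution depends on the noise, so Lemma 5 cannot be applied to it directly. However, rounding it to a fixed geometric grid leaves the subsystem competitive. The following theorem makes no assumption on the underlying graph.

**Theorem 8.** *There is an absolute constant $a$, and for every integer $p\ge1$ a constant $c$, with the following property. Consider an $(\eta,q)$-smooth MDP with $q\le N^{-c}$, a fixed set $I$ of $d\ge2$ non-goal states, and any $k$. Then the number $\nu$ of vertices of $K_k^I$ satisfies*
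$$\mathbb E[\nu^p]\ \le\ 2\,(N^a/\eta)^{p(d-1)} .$$

*Proof.* Fix an outcome and a vertex $v\ne0$ of $K=K_k^I$. Let $A\subseteq I$ be the support of $v$.

*Choosing a direction.* The system of inequalities $\theta\cdot(v-u)\ge1$, with $u$ ranging over the other vertices of $K$, is feasible. Each inequality has encoding length polynomial in $N$, since points are solutions of linear equation systems given by the MDP. A feasible system has a solution whose encoding length is polynomial in the dimension and the length of its longest inequality, regardless of the number of inequalities [16, Theorem 10.2]. Take such a solution $\theta$. Then $v$ is the unique maximizer of $\theta$ over $K$.

Since $K$ is closed under projections, $\theta$ is positive on $A$. For the same reason, $v$ is still a maximizer after the entries of $\theta$ outside $A$ are set to zero. We do this, and scale $\theta$ so that its largest entry is $1/d$. Its entries on $A$ then lie in $[2^{-\Gamma}/d,\ 1/d]$, where $\Gamma=N^{O(1)}$ is an integer that depends only on $N$.

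The vertex $v$ is a projection of $\mathrm{val}_I(T)$ for some $T$ with $|T|\le k$. Let $U\in\mathcal F_k$ be a selection with the same reachability probabilities as $T$. Then $U$ maximizes $F$ for the vector $\theta$, extended by zero outside $I$.

*Rounding.* Let $J=\Gamma/\varepsilon$, so that $4^{-\Gamma}\le(1-\varepsilon)^J\le2^{-\Gamma}$. Round each positive entry of $\theta$ up to the nearest number of the form $(1-\varepsilon)^j/d$ with $0\le j\le J$. The resulting vector $\theta'$ satisfies $(1-\varepsilon)\theta'\le\theta\le\theta'$.

Write $F'$ and $\Delta'$ for the quantities belonging to $\theta'$. For every $W\in\mathcal F_k$, the optimality of $U$ and (1) give
$$\Delta'(U,W)\ \ge\ \Delta(U,W)\ \ge\ \Delta(W,U)\ \ge\ (1-\varepsilon)\,\Delta'(W,U).$$
By (1) again, $F'(W)-F'(U)\le\varepsilon\,\Delta'(W,U)$. So $U$ is competitive for $\theta'$.

*Counting.* The vector $\theta'$ and the set $\Pi(U)$ determine $v$. Indeed, $A$ is the support of $\theta'$, and for $s\in A$ the entry $v(s)$ is the total probability of the paths in $\Pi(U)$ that start at $s$. By Lemma 7,
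$$\nu\le1+\sum_{\theta'}Z_{\theta'} .$$
Here $Z_{\theta'}$ is the variable $Z$ for $\theta'$, and the sum ranges over the non-random set of all grid vectors with largest entry $1/d$. Including the constant, the number of summands is at most
$$t=d\,2^d(J+1)^{d-1}\le(8(J+1))^{d-1}.$$

Every grid vector has $\theta'_{\min}\ge4^{-\Gamma}/d$, so (3) gives $\Lambda=N^{O(1)}$. For sufficiently large $c$, Lemma 5 shows that each summand has $p$-th moment at most $2$. Minkowski's inequality yields $\mathbb E[\nu^p]\le2t^p$. Finally, $J=N^{O(1)}/\eta$. ∎

**Corollary 9.** *For all $w$ and $b$ there is a constant $c$ with the following property. Consider an $(\eta,q)$-smooth MDP with $q\le N^{-c}$, and a fixed directed tree partition of width at most $w$ in which every block has at most $b$ children. Then the domination algorithm for maximal reachability takes expected time polynomial in $N$ and $1/\eta$.*

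*Proof.* A block of goal states has no children, so it has at most $2^w$ candidates. For any other block, Lemma 1 bounds $|L(B)|$ by the total number of vertices of the polytopes $K_k^{\mathrm{inc}(B)}$ for $0\le k\le|S|$. These polytopes have at most two vertices if $|\mathrm{inc}(B)|\le1$. Otherwise Theorem 8 applies. Hence any prescribed constant moment of $|L(B)|$ is polynomial, provided $c$ is large enough.

A block has at most $2^w$ times the product of the lengths of its children's lists as candidates. Points and vertices can be computed by linear programming. So the total work is at most $N^{O(1)}\sum_B|L(B)|^p$, for a constant $p$ depending on $b$. Taking expectations proves the claim. ∎

Unless P = NP, the perturbation cannot be dispensed with. The NP-hard instances of [8] come with a directed path partition of width six, and lists of polynomial length would solve them in polynomial time.

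The exponent in Theorem 8 must also grow linearly with $d$. Take $d$ disjoint paths of $n$ states each, and let $I$ consist of their first states. Each state moves to its successor, if it has one, with a probability in $[1/8,1/4]$. It moves to a common goal state with a probability in $[1/4,1/2]$.

The amount $u_{i,j}$ that the $j$-th state of path $i$ adds to the value of that path strictly decreases with $j$. Given positive integers with $j_1+\dots+j_d=n$, choose $\theta$ such that $\theta_iu_{i,j_i}>1>\theta_iu_{i,j_i+1}$. The prefixes of lengths $j_1,\dots,j_d$ then give the unique maximizer of $\theta$ over $K^I_{n+1}$. So there are at least $\binom{n-1}{d-1}$ vertices, for all choices of the probabilities.

### 5.2 The strong domination relation

One might expect Theorem 8 to extend to Pareto-optimal points, as the corresponding bounds do for linear objectives. It does not. In the following construction, one interface state forces a binary choice in each layer. Two further interface states rank the choices in opposite lexicographic orders. Like the lower bounds of [6], the result holds for every perturbation in the given range.

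**Theorem 10.** *For every $n\ge1$ there is an acyclic DTMC with $4n+5$ states and a directed path partition of width four with the following property. Replace each transition probability $P_e$ by an arbitrary rational number in $[P_e/2,P_e]$. Then the algorithm with strong domination keeps at least $2^n$ partial subsystems for one block.*

*Proof.* The blocks are, in this order,
$$\{s\},\qquad I=\{x_0,y_0,z\},\qquad\{x_i,y_i,l_i,r_i\}\ \ (1\le i\le n),\qquad\{g\}.$$
The state $s$ is initial, and $g$ is the goal state. With $\gamma=1/32$, the unperturbed transitions are as follows.

- The state $s$ moves to each state of $I$ with probability $1/4$.
- The state $x_{i-1}$ moves to $x_i$ and to $l_i$, and $y_{i-1}$ moves to $y_i$ and to $r_i$, each with probability $1/2$.
- The states $x_n$ and $y_n$ move to $g$ with probability $1/2$.
- The state $z$ moves to $l_1$ and to $r_1$ with probability $\gamma$ each. For $i<n$, both $l_i$ and $r_i$ move to $l_{i+1}$ and to $r_{i+1}$ with probability $\gamma$ each.
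- The states $l_n$ and $r_n$ move to $g$ with probability $\gamma$.

For $\sigma\in\{l,r\}^n$, let $T_\sigma$ consist of $z$, $g$, all $x_i$ and $y_i$, and the state $l_i$ or $r_i$ chosen by $\sigma_i$ in each layer. It has $3n+4$ states. We claim that $|T|\le3n+4$ and $\mathrm{val}_I(T)\ge\mathrm{val}_I(T_\sigma)$ imply $T=T_\sigma$. By Lemma 1, the list of the block $I$ then contains all $2^n$ sets $T_\sigma$.

Let $A_i$ be the perturbed probability of the path $x_0\dots x_i$. For $j\le i$ we have $A_j\le4^{i-j}A_i$.

*The set $T$ has the form $T_\rho$.* The value of $z$ is positive, so $T$ contains $z$, $g$ and at least one of $l_i,r_i$ for each $i$. In any subsystem, $l_i$ reaches $g$ with probability at most $\gamma(2\gamma)^{n-i}$. If $T$ missed some $x_j$, the value of $x_0$ would therefore be at most
$$\sum_{i=1}^nA_{i-1}\cdot\tfrac12\,\gamma(2\gamma)^{n-i}\ \le\ 2\gamma A_n\sum_{j\ge0}(8\gamma)^j\ =\ A_n/12 .$$
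In $T_\sigma$ this value is at least $A_n/4$. So $T$ contains all $x_j$, and by symmetry all $y_j$. The size bound now forces $T=T_\rho$ for some $\rho\in\{l,r\}^n$.

*The sequences $\rho$ and $\sigma$ are equal.* Otherwise, let $i$ be the last position at which they differ. By symmetry, assume $\sigma_i=l$ and $\rho_i=r$. The paths from $x_0$ that pass through $x_i$ contribute equally in both subsystems.

Let $u>0$ be the value of $l_i$ in $T_\sigma$. The paths that use the transition from $x_{i-1}$ to $l_i$ contribute at least $A_{i-1}u/4$ in $T_\sigma$, and nothing in $T_\rho$.

In $T_\rho$, the value of $r_i$ is at most $2u$, since the later choices agree. So the chosen state of a layer $j<i$ has value at most $2u\gamma^{i-j}$. All remaining paths from $x_0$ in $T_\rho$ thus contribute at most
$$\sum_{j<i}A_{j-1}\cdot\tfrac12\cdot2u\gamma^{i-j}\ \le\ A_{i-1}u\sum_{j\ge1}(4\gamma)^j\ =\ A_{i-1}u/7 .$$
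Hence $x_0$ has a smaller value in $T_\rho$ than in $T_\sigma$, which is a contradiction. ∎

The example perturbation of Section 3 stays within the range of Theorem 10. On the same perturbed chains, domination therefore takes expected polynomial time, while strong domination always takes exponential time.

## 6 An exact algorithm for MDPs with low tree width

The domination algorithm needs a partition in which probability flows only from parents to children. In particular, its strongly connected components must be small. This section requires only bounded tree width. That includes all MDPs with a directed tree partition of width $w$, whatever the branching, since they have tree width less than $2w$.

We use the notation of Section 4 with $\theta=\iota$. For $X\in\mathcal F_k$ and $Y\subseteq E\setminus X$, let $\mathcal F_k(X,Y)$ be the family of all $U\in\mathcal F_k$ that contain $X$ and avoid $Y$. The *gain* of such a selection is $F(U)-F(X)=\Delta(U,X)$.

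The idea is to run branch and bound with an approximation of the gain, rather than of the value. The approximation error then shrinks with the scale of the decisions that remain open.

### 6.1 Approximating the gain

The following subroutine combines two standard tools: trimming a dynamic program [19], and the stability of subtraction-free state elimination [14].

**Lemma 11.** *Fix $w$. Given an MDP of tree width at most $w$, together with $k$, $X$, $Y$ and $\varepsilon$, one can compute in time polynomial in $N$ and $1/\varepsilon$ a selection $U\in\mathcal F_k(X,Y)$ such that*
$$F(W)-F(X)\le(1+\varepsilon)\,(F(U)-F(X))\qquad\text{for all }W\in\mathcal F_k(X,Y).$$

*Proof.* A *labelling* $\ell$ assigns to each state one of its actions or the label *off*. It is *admissible* if at most $k$ states are not off, and every $(s,\alpha,t)\in X$ has $\ell(s)=\alpha$ and $\ell(t)\ne\mathit{off}$. Put
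$$U_\ell=\{(s,\alpha,t)\in E\setminus Y\mid\ell(s)=\alpha,\ \ell(t)\neq\mathit{off}\}.$$
For admissible $\ell$, this set belongs to $\mathcal F_k(X,Y)$. Every member of that family is contained in such a set. So it suffices to optimize over admissible labellings.

*The gain as a reachability probability.* Define a Markov chain $C_\ell$ on $(S\times\{0,1\})\cup\{\mathit{start},\top,\bot\}$ as follows.

- The state *start* moves to $(s,0)$ with probability $\iota(s)$.
- For $e=(s,\ell(s),t)\in E\setminus Y$, the state $(s,f)$ moves to $(t,f')$ with probability $P_e$. Here $f'=f$ if $e\in X$, and $f'=1$ otherwise.
- If $s$ is a goal state that is not off, then $(s,1)$ moves to $\top$.
- The states $\top$ and $\bot$ are absorbing. All remaining probability goes to $\bot$.

The gain of $U_\ell$ equals the probability of reaching $\top$ from *start*. The outgoing distribution of $(s,f)$ depends on $\ell$ only through $\ell(s)$.

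*Summaries.* Compute a nice tree decomposition of width at most $w$ [4, 9]. Its root and leaves have empty bags. Each non-leaf node introduces a state, forgets a state, or joins two children with the same bag. Let $n_0$ be the number of nodes, which is polynomial in $N$.

For a node $t$ with bag $B_t$, let $S_t$ be the set of states that occur in its subtree. Call the states in $(S_t\setminus B_t)\times\{0,1\}$ *inner*, and put
$$A_t=(B_t\times\{0,1\})\cup\{\mathit{start},\top,\bot\}.$$
Then $|A_t|\le a:=2w+5$. All predecessors and successors of inner states are inner or belong to $A_t$.

For $u,v\in A_t$, let $Q(u,v)$ be the probability that $C_\ell$, started in $u$, moves to an inner state and then first leaves the inner states at $v$. Never leaving counts as $v=\bot$. The matrix $Q$ depends only on the labels of $S_t$.

Observe $C_\ell$ only at its visits to $A_t$, again counting no return as a move to $\bot$. This gives a stochastic matrix $H=Q+Q_{\mathrm{rest}}$. The nonnegative matrix $Q_{\mathrm{rest}}$ does not depend on the labels of $S_t\setminus B_t$. The gain is the probability of reaching $\top$ from *start* under $H$.

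*Stability.* Suppose that two such matrices $H$ agree entrywise up to a factor $\beta\ge1$. Then their gains agree up to a factor $\beta^{3^a}$.

To see this, note that the two matrices have the same support. If *start* cannot reach $\top$, both gains are zero. Otherwise, merge into $\bot$ all states that cannot reach $\top$. Then eliminate the states $z\notin\{\mathit{start},\top,\bot\}$ one at a time, by the update
$$H(u,v)\ \leftarrow\ H(u,v)+\frac{H(u,z)\,H(z,v)}{\sum_{v'\ne z}H(z,v')} .$$
The denominators are positive, and each step at most cubes the factor. As *start* has no incoming transitions, the final entry $H(\mathit{start},\top)$ is the gain.

*The dynamic program.* Let $\beta=1+\varepsilon/(2\cdot3^an_0)$. The *signature* of a labelling of $S_t$ consists of:

- its labels on $B_t$;
- its number of states that are not off;
- the values $\lfloor\log_\beta Q(u,v)\rfloor$ for $u,v\in A_t$, with $-\infty$ for zero entries.

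The entries of $Q$ are rationals of polynomial length and are computable in polynomial time. So for fixed $w$, the number of signatures is polynomial in $N$ and $1/\varepsilon$.

Starting at the leaves, we compute for each node a table of labellings of $S_t$. We extend the entries of the child's table at an introduce node, copy them at a forget node, and combine pairs that agree on the bag at a join node. We discard labellings that violate the constraints given by $X$ and $k$, and keep one labelling for each signature. At the root we return the best entry.

For correctness, take an optimal admissible labelling $\ell$ and visit the nodes bottom-up. When $t$ is visited, the restrictions of $\ell$ to its children are in their tables. So the table of $t$ has an entry with the same signature as $\ell|_{S_t}$. Replace $\ell|_{S_t}$ by that entry.

The replacement keeps $\ell$ admissible. It changes only labels in $S_t\setminus B_t$, so it does not affect nodes incomparable with $t$. By stability, it lowers the gain by a factor of at most $\beta^{3^a}$. In the end, $\ell$ is in the table of the root, and the total loss is at most a factor $\beta^{3^an_0}\le\exp(\varepsilon/2)\le1+\varepsilon$. ∎

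### 6.2 An algorithm based on branch and bound

A *search node* is a pair $(X,Y)$ as above. When it is created, Lemma 11 supplies a selection $U$ with gain $g=F(U)-F(X)$. The *bound* of the node is $F(U)+\varepsilon g$.

> **Algorithm 1.** *Input:* an MDP, a size bound $k$ and the parameter $\eta$.
>
> 1. Put the node $(\varnothing,\varnothing)$ into a queue.
> 2. Remove a node $(X,Y)$ with the largest bound. Let $U$ be its selection and $g$ its gain.
> 3. If $g=0$, return the set of states incident to $U$.
> 4. Otherwise, choose $e\in U\setminus X$ with $\mathrm{infl}_e(U)\ge g/m$. Insert the nodes $(X\cup\{e\},Y)$ and $(X,Y\cup\{e\})$, and go to step 2.

The transition in step 4 exists by (2). The key to the analysis is that the algorithm explores the branch which forbids $e$ only if $e$ is contested.

**Theorem 12.** *There is an absolute constant $c$ such that the following holds for every fixed $w$. On every MDP of tree width at most $w$, Algorithm 1 returns a set $T$ of at most $k$ states that maximizes $\mathbf{Pr}^{\max}_{\mathcal M_T}(\lozenge\mathrm{Goal})$. If the MDP is $(\eta,q)$-smooth with $q\le N^{-c}$, its expected running time is polynomial in $N$ and $1/\eta$. Within such an expected time one therefore obtains minimal witnesses for all attainable thresholds at once.*

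*Proof.* By Lemma 11, the bound of a node $(X,Y)$ is at least $F(W)$ for every $W\in\mathcal F_k(X,Y)$. The families of the nodes in the queue partition $\mathcal F_k$. Hence every removed node satisfies
$$F(U)+\varepsilon g\ \ge\ V(\varnothing). \tag{4}$$
In particular, $U$ is optimal if $g=0$. The search tree has depth at most $m$, so the algorithm terminates.

Suppose that step 4 is applied to $(X,Y)$ with selection $U$, gain $g$ and transition $e$. Suppose also that the child $(X,Y\cup\{e\})$ is removed later, with selection $U'$ and gain $g'$. Since $U'\in\mathcal F_k(X,Y)$, Lemma 11 gives $g'\le(1+\varepsilon)g\le2g$.

Put $i=\mathrm{infl}_e(U)\ge g/m>0$. Applying (4) to both nodes and using $V(Y)\le V(\varnothing)$, we obtain
$$V(Y)-F(U)\le\varepsilon g\le\tau i,$$
$$V(Y)-V(Y\cup\{e\})\le V(\varnothing)-F(U')\le2\varepsilon g\le\tau i .$$
So $(Y,e)$ is contested.

All ancestors of a removed node have been removed too. Hence, for every removed node $(X,Y)$, the elements of $Y$ in the order of their insertion form a contested sequence.

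Two nodes that do not lie on a common branch have different sets $Y$. Indeed, the transition chosen at their last common ancestor belongs to $X$ for one of them and to $Y$ for the other. So at most $m+1$ nodes share the same $Y$, and at most $(m+1)Z$ nodes are removed.

By (3), we have $\Lambda\le2N^2+N$. For a sufficiently large absolute constant $c$, Lemma 5 with $p=1$ gives $\mathbb E[Z]\le2$. The expected number of iterations is thus at most $2(m+1)$. Each iteration takes time polynomial in $N$ and $1/\varepsilon=O(m/\eta)$.

Finally, run the algorithm for $k=0,\dots,|S|$. For any threshold $\lambda$, the first result that meets $\lambda$ is a minimal witness. ∎

## 7 Conclusion

This paper studied minimal witnesses under small independent perturbations of the transition probabilities. The results are summarized in Table 1.

| Objective | Method | Structure | After perturbation |
|---|---|---|---|
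| DTMC, $\mathbf{Pr}^{\max}$ | domination | tree partition of bounded width and branching | expected polynomial time (Corollary 9) |
| DTMC, hence also $\mathbf{Pr}^{\min}$ | strong domination | path partition of width four | lists can be exponential (Theorem 10) |
| DTMC, $\mathbf{Pr}^{\max}$ | Algorithm 1 | bounded tree width | expected polynomial time (Theorem 12) |

*Table 1: The algorithms under perturbation.*

For Markov chains and maximal reachability, the NP-hardness of the witness problem at bounded tree width thus disappears under noise of inverse polynomial size.

Theorem 10 is a lower bound for one pruning rule. It leaves open whether another algorithm computes minimal witnesses for $\mathbf{Pr}^{\min}$ in smoothed polynomial time on MDPs of bounded width. The proof of Lemma 5 relies on independence, so it covers neither perturbations that preserve row sums exactly nor models in which many transitions share one parameter. Finally, the polynomials obtained here have large degree, and it would be interesting to determine the true smoothed number of undominated points.

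## References

1. C. Baier, J.-P. Katoen: *Principles of Model Checking.* MIT Press (2008).
2. R. Beier, B. Vöcking: Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69(3) (2004).
3. R. Beier, B. Vöcking: Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4) (2006).
4. H. L. Bodlaender: A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25(6) (1996).
5. T. Brunsch, H. Röglin: Improved smoothed analysis of multiobjective optimization. *J. ACM* 62(1) (2015). arXiv:1111.1546.
6. M. Christ, M. Yannakakis: The smoothed complexity of policy iteration for Markov decision processes. STOC 2023. arXiv:2212.00083.
7. F. Funke, S. Jantsch, C. Baier: Farkas certificates and minimal witnesses for probabilistic reachability constraints. TACAS 2020. arXiv:1910.10636.
8. S. Jantsch, J. Piribauer, C. Baier: Witnessing subsystems for probabilistic systems with low tree width. GandALF 2021, EPTCS 346, 35–51. arXiv:2109.08326; extended version arXiv:2108.08070.
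9. T. Kloks: *Treewidth: Computations and Approximations.* LNCS 842, Springer (1994).
10. B. Loff, M. Skomra: Smoothed analysis of deterministic discounted and mean-payoff games. ICALP 2024. arXiv:2402.03975.
11. K. Makarychev, Y. Makarychev: Certified algorithms: worst-case analysis and beyond. ITCS 2020.
12. A. Moitra, R. O'Donnell: Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.* 41(5) (2012).
13. K. Mulmuley, U. V. Vazirani, V. V. Vazirani: Matching is as easy as matrix inversion. *Combinatorica* 7(1) (1987).
14. C. A. O'Cinneide: Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65 (1993).
15. H. Röglin, S.-H. Teng: Smoothed analysis of multiobjective optimization. FOCS 2009.
16. A. Schrijver: *Theory of Linear and Integer Programming.* Wiley (1986).
17. D. A. Spielman, S.-H. Teng: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51(3) (2004).
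18. R. Wimmer, N. Jansen, E. Ábrahám, J.-P. Katoen, B. Becker: Minimal counterexamples for linear-time probabilistic verification. *Theor. Comput. Sci.* 549 (2014).
19. G. J. Woeginger: When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.* 12(1) (2000).
20. Z. Wu, Q. He: Optimal switching sequence for switched linear systems. *SIAM J. Control Optim.* 58(2) (2020). arXiv:1805.04677.
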